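# A Simpler and Corrected Runtime Analysis of Parallel Tempering on a Quadratic Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering runs Metropolis processes at several temperatures and passes states between them. Paixão, Pérez Heredia, Sudholt and Sutton state that a two-state version with asymmetric migration optimizes their benchmark RUGGEDLANDSCAPE in $O(n^2\log n)$ iterations with probability $1-o(1)$. They assume a constant migration probability and inverse temperatures $\beta_1\ge(2+\varepsilon)\ln n$ and $\beta_2=O(1)$. We give a short, elementary proof of this bound using one potential function that contracts from each migration to the next. We require in addition that $\beta_1\Delta\ge(1+\varepsilon)\ln n$, where $\Delta$ is the energy gap between the two minima of a bit pair. For $\Delta\ge1/2$ this recovers the original statement in full. For smaller gaps the statement needs correcting: we prove that it is false when $\beta_1\Delta\le(1-\varepsilon)\ln n$. We also derive the accompanying lower bounds for the Metropolis algorithm from a single inequality.

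## 1 Introduction

Parallel tempering [Swendsen and Wang, 1986; Geyer, 1991] searches an energy landscape with several replicas at once. Hot replicas cross barriers, cold replicas keep good solutions, and states move between them.

Paixão et al. [n.d.] began its runtime analysis on a quadratic function made of $n/2$ independent bit pairs. Each pair has a local minimum lying $\Delta$ above its global minimum, behind a barrier of height $\delta_L\ge1$. Their main result, Theorem 5, says that two replicas with asymmetric migration at a constant rate find the optimum in $O(n^2\log n)$ iterations with probability $1-o(1)$ if $\beta_1\ge(2+\varepsilon)\ln n$ and $\beta_2=O(1)$.

Their argument rests on the premise that the energy of the cold replica never rises, because a rise would cost at least $\delta_L$. That cost is correct for bit flips but not for migrations. A migrant can be worse by only $\Delta$, or by a small difference such as $\Delta-\delta_L$. The statement itself is affected: it fails for $\delta_L=1$, $\Delta=1/4$ and $\beta_1=3\ln n$. So it cannot be proved exactly as printed. Under its hypotheses we show the following.

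- The bound holds if $\beta_1\Delta\ge(1+\varepsilon)\ln n$, however $\Delta$ depends on $n$ (Theorem 2). In particular, the original statement holds for all $\Delta\ge1/2$.
- The bound fails if $\beta_1\Delta\le(1-\varepsilon)\ln n$ (Theorem 3).

We leave undecided only the window $\beta_1\Delta=(1\pm o(1))\ln n$.

The simplification comes from observing the process only at migrations and measuring progress against the *larger* of the two energies. One inequality then replaces the original case analysis of which replica is ahead, its chain of three conditional events, and its passage from energies to pair counts. Where the original premise is valid, this inequality already gives the required contraction. In general we add a penalty of $2/\beta_1$ whenever the replicas differ, which pays for uphill migrations. The proof uses no drift theorem. It is given in Section 4.2 and does not depend on Sections 4.1 and 4.3.

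### 1.1 Related Work

We know of no analysis of this benchmark other than that of Paixão et al. [n.d.]. We take from them the union bound that excludes large uphill moves of the cold replica, and the mechanism of progress, in which the hot replica repairs a pair and a migration follows.

Dong and Tong [2021] analyzed a similar division of labor between gradient descent and Langevin dynamics in continuous optimization. Wegener [2005] separated simulated annealing from Metropolis at every fixed temperature, and Lässig and Sudholt [2013] proved speedups from migration in island models. Spectral gap bounds for parallel tempering [Woodard et al., 2009; Rudzis, 2026] concern symmetric swaps, and do not cover migrations that overwrite a state.

Several of our tools are standard. Summing the gains of individual repairs follows Neumann and Wegener [2007]. Combining a contraction with Markov's inequality is the argument behind multiplicative drift [Doerr et al., 2012; Doerr and Goldberg, 2013]. Potentials that add a penalty for an algorithm's internal state appear, for example, in [Hevia Fajardo and Sudholt, 2021]. Our lower bounds use the monotone coupling of birth-and-death chains [Lindvall, 1992] and an exponential potential in the manner of Hajek [1982] and Doerr [2021].

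## 2 Preliminaries

**Definition 1** (Paixão et al.). *Let $n$ be even, $1\le\delta_L=O(1)$ and $\delta_G>\delta_L$, and put $\Delta=\delta_G-\delta_L$. Split $z\in\{0,1\}^n$ into $n/2$ consecutive pairs. A pair is* stable *if it equals $11$,* metastable *if it equals $00$, and* unstable *otherwise. If $z$ has $m(z)$ metastable and $u(z)$ unstable pairs, its energy under* RUGGEDLANDSCAPE *is*
$$f(z)=\Delta\, m(z)+\delta_G\, u(z).$$

The optimum $1^n$ has energy $0$, and every other state has energy at least $\Delta$. A flip in an unstable pair is *downhill* and every other flip is *uphill*, in both cases by $\delta_L$ or $\delta_G$.

We write $a^+=\max\{a,0\}$. In asymptotic statements, $n$ is taken sufficiently large.

## 3 MCMC Algorithms for Optimization

A replica with inverse temperature $\beta>0$ *accepts* an offer that changes its energy by $d$ with probability $e^{-\beta d^+}$. In a *Metropolis step*, it proposes to flip a uniformly random bit and applies this rule. The Metropolis algorithm repeats this step.

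Two-state parallel tempering with asymmetric migration is Algorithm 3 of Paixão et al. with $\kappa=2$. It keeps a *cold* state $x$ at inverse temperature $\beta_1$ and a *hot* state $y$ at inverse temperature $\beta_2$. An iteration has two parts.

1. Each replica independently makes a Metropolis step.
2. With probability $q$ there is a *migration*. The replicas are simultaneously offered each other's states and decide independently whether to accept.

The optimum is *found* when some replica holds it.

## 4 Runtime Analysis

### 4.1 Metropolis Algorithm

One estimate covers both low and high temperatures.

**Theorem 1.** *For every $\beta>0$ and integer $t\ge1$, the Metropolis algorithm with a uniformly random initial state finds the optimum of* RUGGEDLANDSCAPE *within $t$ steps with probability at most $17t\,e^{-n\theta/8}$, where*
$$\theta=\max\left\{\exp\left(-6te^{-\beta\delta_L}/n\right),\ e^{-\beta\Delta}/2\right\}.$$

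*Proof.* Perform the steps at the times of an independent Poisson process of rate 1. The pairs then move independently on the path metastable – unstable – stable.

Consider a pair that starts metastable. It leaves that state at rate $2e^{-\beta\delta_L}/n$. Also, run a stationary copy independently until the two meet, and jointly afterwards. They cannot cross without meeting, so the pair is stable only when the copy is. The copy is stable with probability at most $1/(1+e^{-\beta\Delta})\le1-e^{-\beta\Delta}/2$. By these two observations, at any time $s\le3t$ the pair is non-stable with probability at least $\theta$.

Each pair starts metastable with probability $1/4$. Hence the expected time spent at the optimum during $[0,3t]$ is at most $3t(1-\theta/4)^{n/2}\le3te^{-n\theta/8}$.

Now condition on finding the optimum within $t$ steps. With probability at least $1/2$ this happens by time $2t$. Independently, with probability $1/e$, no step follows for one time unit. So the conditional expected time at the optimum is at least $1/(2e)$. The claim follows since $6e<17$. □

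This contains Theorems 3 and 4 of Paixão et al., and hence their Corollary 1. Indeed, $\theta=\Omega(1)$ and the bound is $e^{-\Omega(n)}$ in each of the following cases, where $c>0$ is constant:

- $\beta\delta_L\ge c\ln n$ and $t=\lceil n^{c+1}\rceil$;
- $\beta=\omega(\log n)$ and $t=\lceil\min\{e^\beta,e^{\sqrt n}\}\rceil$;
- $\beta\Delta\le c$ and $t=\lceil2^{an}\rceil$ for a sufficiently small constant $a>0$.

**Corollary 1.** *Let $\Delta=1/\ln n$. At every temperature, the Metropolis algorithm with a uniformly random initial state needs more than $n^{(\ln n)/2}$ steps with probability $1-e^{-\Omega(\sqrt n)}$.*

*Proof.* Take $t=\lfloor n^{(\ln n)/2}\rfloor$. If $\beta\le(\ln^2n)/2$, then $\theta\ge1/(2\sqrt n)$. Otherwise $\theta\ge e^{-6/n}$. □

### 4.2 Parallel Tempering

**Theorem 2.** *Let $q\in(0,1)$ and $\varepsilon>0$ be constants, and suppose that*
$$\beta_1\ge(2+\varepsilon)\ln n,\qquad\beta_2=O(1),\qquad\beta_1\Delta\ge(1+\varepsilon)\ln n.$$
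*From any initial states, two-state parallel tempering with asymmetric migration finds the optimum of* RUGGEDLANDSCAPE *in $O(n^2\log n)$ iterations with probability $1-o(1)$.*

*Proof.* We analyze the *truncated process*, in which the cold replica rejects every increase of at least $\delta_L$. By a union bound, it agrees with the algorithm for $n^{2+\varepsilon/2}$ iterations with probability at least $1-2n^{-\varepsilon/2}$.

A *round* consists of the iterations up to and including the next migration. For the states $x,y$ at its start, define
$$M=\max\{f(x),f(y)\},\qquad\Phi=f(x)+M+\frac2{\beta_1}\mathbf 1[x\ne y].$$
Suppose neither state is optimal. Let $x',y'$ be the states just before the migration, let $d=f(y')-f(x')$, and let $\Phi'$ be the potential just after it.

*The gain.* Let $\pi$ be a non-stable pair of $y$, with $j_\pi\in\{1,2\}$ zeros and energy $w_\pi\ge\Delta$. Put $c=q(1-q)e^{-\beta_2\delta_L}=\Omega(1)$. With probability at least $cn^{-j_\pi}$, the round lasts exactly $j_\pi$ iterations and the hot replica flips these zeros. These events are disjoint, and $\sum_\pi w_\pi=f(y)$. Writing $R=\sum_\pi n^{-j_\pi}\ge n^{-2}$, we obtain
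$$G:=\mathrm E\big[(M-f(y'))^+\big]\ \ge\ c\sum_\pi n^{-j_\pi}\big(M-f(y)+w_\pi\big)\ \ge\ c\max\Big\{\frac M{n^2},\,\Delta R\Big\}.\tag1$$

*The migration.* Put $h=0$ if $x'=y'$ or $d\ge\delta_L$, and $h=(1+\beta_1d^+)e^{-\beta_1d^+}\le1$ otherwise. Then
$$\mathrm E[\Phi'\mid x',y']\le f(x')+\min\{f(x'),f(y')\}+2h/\beta_1.$$
Indeed, if $d\le0$, the cold replica takes $y'$ and the new maximum is at most $f(x')$. If $d>0$, the hot replica takes $x'$, so $\Phi'$ equals $2f(x')$, plus $2d+2/\beta_1$ if the cold replica accepts. Since $f(x')\le f(x)\le M$, it follows that
$$\mathrm E[\Phi']\le f(x)+M-G+2\,\mathrm E[h]/\beta_1.\tag2$$
If $x\ne y$, the right-hand side is at most $\Phi-G$.

*The penalty when $x=y$.* Let $A$ be the event that the hot replica makes a downhill flip in a pair that is non-stable in $y$. Let $B$ be the same event for the pairs that are stable in $y$. A downhill flip needs at least one proposal in the pair if the pair starts unstable, and at least two otherwise. As the round length is geometric, a given pair receives at least $j$ hot proposals with probability at most $(2/(qn))^j$. Thus $\Pr(A)=O(R)$ and $\Pr(B)=O(1/n)$.

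Every pair in which $x'$ differs from $x$ has lost at least $\delta_L$. Outside $A$, every pair in which $y'$ differs from $y$ has gained at least $\delta_L$ or, on $B$ only, exactly $\Delta$. These amounts sum to $d$. So outside $A$ we have $h=0$ unless $B$ occurs and $d\ge\Delta$, in which case $h\le(1+\beta_1\Delta)e^{-\beta_1\Delta}\le1/n$. Therefore
$$\mathrm E[h]\le\Pr(A)+\Pr(B)/n=O(R).$$
By (1), the last term of (2) is $O(G/(\beta_1\Delta))=o(G)$.

*The contraction.* Since $2/\beta_1\le\Delta\le M$, we have $\Phi\le3M$. Whether or not $x=y$, we conclude that
$$\mathrm E[\Phi']\le\Phi-G/2\le\Big(1-\frac c{6n^2}\Big)\Phi.$$
Redefine $\Phi$ as $0$ from the first round that starts with an optimal replica. Then $N=\lceil12n^2\ln n/c\rceil$ rounds shrink its expectation by a factor of at least $n^2$.

Initially $\Phi\le2n\delta_G$. By Markov's inequality, $\Phi<\delta_G$ after $N$ rounds, except with probability $2/n$. Then either $\Phi=0$ or neither state has an unstable pair, so $\Phi\le2n\Delta$. After $N$ more rounds we have $\Phi<\Delta$, and hence $\Phi=0$, again except with probability $2/n$. By Chebyshev's inequality, $2N$ rounds take at most $4N/q$ iterations with probability $1-o(1)$. □

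The cold replica always accepts an optimal migrant. Unless the hot replica starts at the optimum, the proof therefore shows that the cold replica itself reaches it.

**Remark.** Suppose the cold replica never moves uphill, as the original argument assumes. The union bound justifies this when $\delta_L$ and $\delta_G$ are integers. Then (1) alone gives the contraction. After a round, the cold energy has expectation at most $M-G\le(1-c/n^2)M$, and one round later both energies are at most this cold energy. So $M$ contracts every two rounds. The penalty and the quantity $h$ serve only to handle the uphill migrations that the original argument omits.

### 4.3 Parallel Tempering with a Small Gap

We now show that the extra condition in Theorem 2 cannot be dropped. Below the threshold, and near the optimum, migrations introduce metastable pairs faster than they are repaired.

**Theorem 3.** *Let $q\in(0,1)$ and $\varepsilon>0$ be constants, and suppose that*
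$$\beta_1\ge(2+\varepsilon)\ln n,\qquad\beta_2=O(1),\qquad\beta_1\Delta\le(1-\varepsilon)\ln n.$$
*If each initial state is uniformly distributed, then with probability $1-o(1)$ the algorithm of Theorem 2 does not find the optimum within $t=\lfloor n^{2+\varepsilon/2}\rfloor$ iterations.*

*Proof.* We again use the truncated process. Here $\Delta<1/2$, so $\delta_G=O(1)$ and the hot replica accepts every flip with probability $\Omega(1)$. Let $\ell=\lceil\ln^2n\rceil$, and call a quantity *negligible* if it is $e^{-\Omega(\ell)}$.

A migration is a *merge* if it leaves $x=y$. At least one replica always accepts, so any other migration swaps the states. Every migration with $d\ge\delta_L$ is a merge. Put $k(z)=m(z)+u(z)$ and $K=\min\{k(x),k(y)\}$. In one iteration $K$ falls by at most 1, and without a merge it also rises by at most 1.

*Merges are frequent.* We claim:

$(*)$ If $K\le2\ell^4$, the probability of no merge in the next $\ell$ iterations is negligible.

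It suffices to show that, while $K=O(\ell^4)$, three iterations contain a merge with probability $\Omega(1)$. With constant probability, exactly the first and third have a migration. If the first migration is a swap, it leaves $f(y)-f(x)>-\delta_L$. If now $u(y)\le n/4$, the hot replica makes two uphill flips with probability $\Omega(1)$, giving $d\ge\delta_L$ at the next migration. If $u(y)>n/4$, then $f(x)=O(\ell^4)$ and $d\ge\delta_L$ holds regardless. This proves $(*)$.

*From one merge to the next.* Define
$$V(z)=\exp\big(-k(z)/\ell^3-m(z)/\ell\big)\le1.$$
Start from $x=y=z$, and let $z'$ be the state at the next merge, with $V(z')=0$ if there is none. We show that $\mathrm E[V(z')]$ exceeds $V(z)$ by at most a negligible amount.

If $k(z)>2\ell^4$, apply $(*)$ when $K$ first reaches $2\ell^4$. It shows that $k(z')<\ell^4$ has negligible probability, so $\mathrm E[V(z')]$ is negligible. The same holds for the first merge of the run, since initially $K>2\ell^4$ with probability $1-e^{-\Omega(n)}$.

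Now let $k(z)\le2\ell^4$ and $u=u(z)$. By $(*)$ we need only consider outcomes with a merge within $\ell$ iterations. For these, $V(z')\le e^2V(z)$. Call a proposal *special* if it falls in a pair that is currently non-stable in the proposing replica. Two or more special proposals occur with probability $O(\ell^{10}/n^2)$.

Suppose there is at most one. If it falls in a metastable pair, there is no downhill flip, and the first migration merges at $z'=z$. So in every case $m(z')\ge m(z)$ and $k(z')\ge k(z)-1$. Moreover, $k(z')<k(z)$ requires a proposal in an unstable pair of $z$. This has probability $O(\ell u/n)$ and increases $V$ by a factor of at most $1+O(\ell^{-3})$.

On the other hand, each of the following disjoint events gives $m(z')=m(z)+1$ and $k(z')\ge k(z)$, and hence $V(z')\le e^{-1/\ell}V(z)$.

- In the first iteration, the cold replica turns an unstable pair into $00$, the hot replica flips a bit of a stable pair, and a migration follows. This has probability $\Omega(u/n)$.
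- The hot replica turns a stable pair into $00$ in two iterations, and the first migration then swaps the states. In the third iteration, the hot replica flips a bit of a stable pair, and a migration with $d=\delta_L$ merges. All cold proposals fall in stable pairs. This has probability $\Omega(e^{-\beta_1\Delta}/n)=\Omega(n^{\varepsilon-2})$.

Up to a negligible term, $\mathrm E[V(z')]-V(z)$ is therefore at most
$$V(z)\left(O\Big(\frac{\ell^{10}}{n^2}+\frac u{n\ell^2}\Big)-\Omega\Big(\frac{n^{\varepsilon-2}}\ell+\frac u{n\ell}\Big)\right)\le0.$$

*Conclusion.* Since $t$ is polynomial, the expected sum of $V$ over the first $t$ merges is negligible. A state with $k\le2\ell$ has $V\ge e^{-3}$. By Markov's inequality, with probability $1-o(1)$ all these merges have $k>2\ell$. To find the optimum, $K$ must then fall from $2\ell$ to $0$ without a merge. By $(*)$ and a union bound over the $t$ starting times, this has negligible probability. □

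**Corollary 2.** *For fixed $\delta_L$ and $\delta_G$, Theorem 5 of Paixão et al. holds as stated, for all its choices of $q,\varepsilon,\beta_1,\beta_2$, if and only if $\delta_G-\delta_L\ge1/2$.*

*Proof.* If $\Delta\ge1/2$, apply Theorem 2 with $\varepsilon/2$. Otherwise choose $\varepsilon>0$ with $(2+\varepsilon)\Delta\le1-\varepsilon$, and apply Theorem 3 with $\beta_1=(2+\varepsilon)\ln n$. □

## 5 Conclusions

The $O(n^2\log n)$ bound on RUGGEDLANDSCAPE follows from one potential function observed at migrations. The cold replica must be cold enough to resolve the gap $\Delta$ as well as the barrier $\delta_L$. Under the original hypotheses, the threshold for this is $\beta_1\Delta\sim\ln n$, and the behavior inside that window remains open.

The advantage of parallel tempering described by Paixão et al. survives the correction. On their instance $\Delta=1/\ln n$, Theorem 2 applies with $\beta_1\ge2\ln^2n$, while Corollary 1 shows that the Metropolis algorithm from a random start needs superpolynomial time at every temperature.

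## References

[Doerr, 2021] Benjamin Doerr. Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift. *Evolutionary Computation*, 29(2), 2021. arXiv:2005.00853.

[Doerr and Goldberg, 2013] Benjamin Doerr and Leslie Ann Goldberg. Adaptive drift analysis. *Algorithmica*, 65:224–250, 2013.

[Doerr et al., 2012] Benjamin Doerr, Daniel Johannsen, and Carola Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

[Dong and Tong, 2021] Jing Dong and Xin T. Tong. Replica exchange for non-convex optimization. *Journal of Machine Learning Research*, 22, 2021. arXiv:2001.08356.

[Geyer, 1991] Charles J. Geyer. Markov chain Monte Carlo maximum likelihood. In *Proceedings of the 23rd Symposium on the Interface*, pages 156–163, 1991.

[Hajek, 1982] Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

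[Hevia Fajardo and Sudholt, 2021] Mario A. Hevia Fajardo and Dirk Sudholt. Self-adjusting population sizes for non-elitist evolutionary algorithms: Why success rates matter. In *Proceedings of GECCO*, 2021.

[Lässig and Sudholt, 2013] Jörg Lässig and Dirk Sudholt. Design and analysis of migration in parallel evolutionary algorithms. *Soft Computing*, 17(7):1121–1144, 2013.

[Lindvall, 1992] Torgny Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[Neumann and Wegener, 2007] Frank Neumann and Ingo Wegener. Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. *Theoretical Computer Science*, 378(1):32–40, 2007.

[Paixão et al., n.d.] Tiago Paixão, Jorge Pérez Heredia, Dirk Sudholt, and Andrew M. Sutton. A first runtime analysis of parallel tempering in quadratic optimization.

[Rudzis, 2026] Peter Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551, 2026.

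[Swendsen and Wang, 1986] Robert H. Swendsen and Jian-Sheng Wang. Replica Monte Carlo simulation of spin-glasses. *Physical Review Letters*, 57(21):2607–2609, 1986.

[Wegener, 2005] Ingo Wegener. Simulated annealing beats Metropolis in combinatorial optimization. In *Automata, Languages and Programming*, pages 589–601, 2005.

[Woodard et al., 2009] Dawn B. Woodard, Scott C. Schmidler, and Mark Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Annals of Applied Probability*, 19(2):617–640, 2009.
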